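# Optimal recording time for the hidden wiring of a stable spiking network with random readout

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to constant factors, how long $k=N^\alpha$ neurons must be recorded to reconstruct the synapses among $N$ unrecorded neurons of a stochastic binary network. The network has weights of order $1/N$ and starts at a linearly stable mean-field fixed point, with rates in an interval that avoids finitely many values. The recorded neurons are not connected to each other and receive independent mean-zero weights from the hidden ones. The rest of the wiring is arbitrary. For $\alpha<1/3$ with $1/\alpha$ not an integer, the minimax mean-square error after $T$ steps, up to relabeling, is of order $\min\{1,T_*/T\}$, where

$$T_*=N^2(N^2/k)^{2\lceil 1/\alpha\rceil}.$$

This holds until $T/T_*$ reaches a small power of $N$, and a polynomial-time algorithm attains it. With $N^{o(1)}$ recorded neurons, no recording of polynomial length suffices.

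## 1. Introduction

Cortical recordings sample a very small part of the circuit that generates them [1]. In the mean-field limit of a weakly coupled network at a stable fixed point, the sampled neurons fire independently. Whatever their spikes reveal about individual unrecorded synapses must therefore be carried by finite-size correlations.

Soula and Chow [2] computed such correlations in a Markov model of a spiking network. They observed that a single neuron can look uncorrelated while the network is strongly correlated. They closed by suggesting that local recordings might nevertheless be used to probe size, connectivity and nearness to criticality. For a homogeneous branching network, the last of these can be estimated from a subsample [3]. Connectivity is harder, since almost every synapse joins two neurons that are never seen.

Approximate learning rules for binary networks with hidden units were derived in [4, 5]. The simulations of [4] recovered hidden-to-hidden weights when a tenth of the network was hidden, and became unstable when the hidden part was large. Rigorous results for linear dynamics assume that hidden units do not outnumber observed ones [6], that the hidden graph has a special form [7], or that many sessions together cover the network [8]. Tensor methods can identify more sources than there are sensors [9–13]. They apply to independent sources, to mixtures, and to hidden Markov models with polynomially many states [14]. In a recurrent network there are $2^N$ hidden states, and the unknown of interest is the dependence among the sources.

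Here we solve the reconstruction problem for the fast leak model of [2] near a stable fixed point, when the weights onto the recorded neurons are random with mean zero. The precise assumptions are in Section 2. Beyond boundedness and stability, nothing is assumed about the hidden wiring. It may be modular, spatial, of low rank or strongly non-normal, and may even be chosen to evade the recorded neurons. We find the minimax error up to a constant factor and attain it in polynomial time, from one recording of spontaneous activity.

The answer has a simple reading. A hidden neuron can be singled out by its joint effect on $r$ recorded neurons once $k^r>N$. A synapse has two ends, so it appears in correlations of order $2r$. Each order costs a factor $N^2/k$ in time, and there are $N^2$ synapses to measure.

## 2. The model

We consider $N$ hidden neurons and $k\le N$ recorded neurons. Their states $x_i(t)\in\{0,1\}$ obey

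$$x_i(t+1)=\mathrm H\Big(I_i+\frac1N\sum_jJ_{ij}x_j(t)+\xi_i(t)\Big),\tag{1}$$

where $\mathrm H$ is the Heaviside function and the $\xi_i(t)$ are independent standard Gaussians, with distribution function $\Phi$.

Let $q$ be a mean-field fixed point, so that $q_i=\Phi(h_i)$ with $h_i=I_i+N^{-1}\sum_jJ_{ij}q_j$. Given the history $\mathcal F_t$, the neurons fire independently at time $t+1$ with probabilities

$$p_i(t)=\Phi(h_i+u_i(t)),\qquad u_i(t)=\frac1N\sum_jJ_{ij}(x_j(t)-q_j).$$

We call the $u_i(t)$ *inputs*. Put $g_i=\Phi'(h_i)$ and $G_{ij}=g_iJ_{ij}/N$. The spectral radius $\lambda$ of $G$ generalizes the modulus of the slope factor of [2].

Fix $0<\alpha<1$, and let

$$k=\lfloor N^\alpha\rfloor,\qquad r=\lceil1/\alpha\rceil,\qquad T_*=N^2(N^2/k)^{2r}.$$

Let $\kappa_n(q)$ be the $n$th cumulant of a Bernoulli variable of mean $q$. These polynomials satisfy $\kappa_{n+1}=q(1-q)\kappa_n'$. We make three assumptions.

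**(A1)** $|J_{ij}|\le L$ and $\lambda\le\lambda_0$, for constants $L<\infty$ and $\lambda_0<1$. The $x_i(0)$ are independent with means $q_i$.

**(A2)** The $q_i$ lie in a fixed compact interval $\mathcal Q\subset(0,1)$ on which $\kappa_r$, $\kappa_{r+1}$ and $\kappa_{2r}$ have no zero.

**(A3)** There are no synapses among recorded neurons. The $k\times N$ matrix $A$ of weights from hidden to recorded neurons has independent entries with a fixed law $\nu$ on $[-L,L]$, of mean zero and variance $\sigma_J^2>0$.

The constant $L$ is arbitrary and only local stability is required, so bistable networks are included. Since $\kappa_n(q)=q+O(q^2)$, any interval of sufficiently low rates satisfies (A2).

The observer knows $N$, $L$, $\lambda_0$, $\mathcal Q$, $\nu$ and the $q_i$ of the recorded neurons, and sees their spikes up to time $T$. The matrix $A$ and the hidden rates are unknown. Hidden neurons have no names, so the error of an estimate is

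$$\mathcal E=\min_{\pi}\frac1{N^2}\sum_{j,l\ \mathrm{hidden}}(\hat J_{\pi(j)\pi(l)}-J_{jl})^2,$$

with the minimum taken over permutations. The minimax risk is $\mathcal R(T)=\inf_{\hat J}\sup\mathbb E\,\mathcal E$. The supremum runs over all choices of the rates and of the weights onto hidden neurons that satisfy (A1) and (A2). These choices may depend on $A$.

**Theorem.** *Assume (A1)–(A3), and suppose that $\alpha<1/3$ and $1/\alpha$ is not an integer. There are constants $c,C>0$ such that, for large $N$ and $1\le T\le N^cT_*$,*

$$c\min\{1,T_*/T\}\le\mathcal R(T)\le C\min\{1,T_*/T\}.\tag{2}$$

*The upper bound is attained by a randomized algorithm that runs in time polynomial in $N$. The lower bound holds for every $0<\alpha<1$ and $T\le NT_*$, even if $A$ is disclosed and all rates equal any given $q\in(0,1)$.*

Thus the exponent of the recording time is $2+2(2-\alpha)\lceil1/\alpha\rceil$. It jumps whenever $1/\alpha$ crosses an integer.

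Constants below do not depend on $N$, $T$ or the wiring. They may depend on the orders of the moments and cumulants involved. We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm and $[n]=\{1,\dots,n\}$. "With high probability" means outside an event of probability $O(N^{-c})$ for some $c>0$. The notation $X\lesssim Y$ means that, for each $\epsilon>0$, $X\le N^\epsilon Y$ with high probability. All times are at most $NT_*$.

Sections 3 and 4 work under the hypotheses of the upper bound. In particular,

$$\eta=(N/k^r)^{1/2}$$

satisfies $k^{-1/2}\le\eta\le N^{-c}$.

## 3. Cumulants of the network activity

### 3.1 Fluctuations around the fixed point

The first two lemmas hold for every fixed admissible wiring. Let $t_0=\lceil\log^2N\rceil$. For a recorded neuron, put $y_i=(x_i-q_i)/g_i$.

**Lemma 1.**

*(a) Outside an event of probability $e^{-c\log^2N}$, all inputs satisfy $|u_i(t)|\le2N^{-1/2}\log N$. Moreover $\mathbb E|u_i(t)|^n=O(N^{-n/2})$, $\mathbb Eu_i(t)=O(1/N)$ and $\mathbb Ex_i(t)=q_i+O(1/N)$.*

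*(b) Let $F(t)$ be a product of a bounded number of distinct variables $y_i(t+1)$ and $y_i(t+2)$. For every $D$, and all $s\ge0$ and $t\ge s+t_0$,*

$$\mathbb E\big|\mathbb E[F(t)\mid\mathcal F_s]-\mathbb EF(t_0)\big|=O(N^{-D}).$$

The proof is in Appendix A. By (b), the statistics at time $t_0$ serve as equilibrium statistics.

**Lemma 2.** *Consider a joint cumulant of spike variables $x_j(t)$ and inputs, taken from two consecutive times. If it contains $b$ distinct spike variables, possibly repeated, and $n$ inputs, then it is $O(N^{1-b-n})$.*

This is the size suggested by tree expansions of spike correlations [15, 16]. Analogous estimates are known for mean-field particle systems [17]. Appendix B gives a proof that uses only linear stability.

Let $V=\mathrm{diag}(v_i)$ with $v_i=q_i(1-q_i)$, and define

$$\Sigma=\sum_{n\ge0}G^nV(G^{\mathsf T})^n,\qquad K_{jl}=\kappa_r'(q_j)\,\kappa_r'(q_l)\,(G\Sigma)_{jl}\quad(j,l\text{ hidden}).\tag{3}$$

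To leading order, $G\Sigma$ is the covariance at lag one. Its entries are $O(1/N)$ by Appendix A.

### 3.2 Cumulants of the recorded neurons

Choose $2r$ disjoint groups of $k_0=\lfloor k/2r\rfloor$ recorded neurons. Let $a_j^s\in\mathbb R^{k_0}$ be the vector of weights from hidden neuron $j$ to group $s$, divided by $\sigma_J\sqrt{k_0}$. For $\Lambda\subset[2r]$, put $a_j^\Lambda=\bigotimes_{s\in\Lambda}a_j^s$. Let $U_\Lambda$ be the matrix with these $N$ columns, and let $\Pi_\Lambda$ be the orthogonal projector onto its range. We abbreviate $U=U_{[r]}$.

**Lemma 3.**

*(a) $\max_{j,s}\big||a_j^s|-1\big|\lesssim k^{-1/2}$ and $\|U_\Lambda\|^2\lesssim1+Nk^{-|\Lambda|}$.*

*(b) If $|\Lambda|\ge r$, then $\|U_\Lambda^{\mathsf T}U_\Lambda-1\|\lesssim k^{-1/2}+(Nk^{-|\Lambda|})^{1/2}$.*

*(c) Let $\Lambda_m=[r-1]\cup\{r+m\}$ for $m=0,1,2$. With high probability, on the tensor product of the first $r+2$ groups,*

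$$1-\Pi_{[r+2]}\le8\sum_{m=0}^2(1-\Pi_{\Lambda_m}\otimes1).$$

The proof is in Appendix C.

Set $\gamma=\sigma_J\sqrt{k_0}/N$, so that $T_*\asymp N^2\gamma^{-4r}$. With $i_s$ and $i_s'$ ranging over group $s$, define the cumulant tensors

$$\mathcal T_d=\gamma^{-d}\kappa\big(y_{i_1}(t_0+1),\dots,y_{i_d}(t_0+1)\big),$$

$$\mathcal K=\gamma^{-2r}\kappa\big(y_{i_1}(t_0+2),\dots,y_{i_r}(t_0+2),\,y_{i_1'}(t_0+1),\dots,y_{i_r'}(t_0+1)\big).$$

We regard $\mathcal K$ as a matrix with rows $(i_s)$ and columns $(i_s')$.

**Proposition 4.**

$$\Big\|\mathcal T_{2r}-\sum_j\kappa_{2r}(q_j)a_j^{[2r]}\Big\|_F\lesssim\sqrt{N/k},\tag{4}$$

$$\Big\|\mathcal T_r-\sum_j\kappa_r(q_j)a_j^{[r]}\Big\|_F\lesssim\eta\sqrt N,\tag{5}$$

$$\|\mathcal K-UKU^{\mathsf T}\|_F\lesssim\eta.\tag{6}$$

The equal-time cumulants therefore list the hidden neurons, and the lagged cumulant contains their interactions. The proof is in Appendix B.

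### 3.3 Time averages

Consider at most $2r$ statistics $\langle z_a,y(t+t_a)\rangle$. Here $t_a\in\{1,2\}$, each $z_a$ is a unit vector supported on one group, and no two statistics share both group and time. For each subproduct $F(t)$, take its average over a quarter of the recording and clip it to $[-1,1]$. Inserting these averages in the formula for a cumulant in terms of moments gives an *empirical cumulant*.

**Lemma 5.** *Suppose the $z_a$ are determined at least $t_0$ steps before the averaging starts. The empirical cumulant then differs from the equilibrium cumulant tensor, evaluated on the $z_a$, by $O(1/T)$ in mean square.*

*Proof.* By Lemma 1(a), the mean of each statistic given the preceding step is $O(\mu)$ outside a negligible event, where $\mu=\sqrt{k/N}\log N$. Hoeffding's inequality then bounds all its moments by constants.

Let $\bar F$ be the equilibrium moment corresponding to $F$. Conditioning on the step before the latest time in $F(t)$ produces a factor $O(\mu)$. Hence $\bar F=O(\mu)$, and

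$$\mathbb E(F(t)-\bar F)(F(t')-\bar F)$$

is $O(\mu)$ for $|t-t'|\ge2$. It is $O(1)$ for $|t-t'|\le1$. By Lemma 1(b), it is smaller than any power of $N$ for $|t-t'|\ge t_0+2$.

Since $t_0\mu=o(1)$, the average has mean-square error $O(1/T)$. Clipping cannot increase this error, and the cumulant is a Lipschitz function of the clipped moments. ∎

## 4. Reconstruction of the connectivity

For $T<T_*$, the estimate $\hat J=0$ gives the upper bound in (2). Suppose then that $T\ge T_*$.

We estimate the entries of $\mathcal T_{2r}$ and $\mathcal T_r$ from the second quarter of the recording. By Lemma 5, the expected squared Frobenius errors are at most

$$Ck^{2r}\gamma^{-4r}/T\le Ck^{2r}/N^2\le Ck^2\le CN/k.$$

This is where $\alpha<1/3$ is used. Thus (4) and (5) also hold for the estimates $\hat{\mathcal T}_{2r}$ and $\hat{\mathcal T}_r$.

To invert (6) for arbitrary wiring, we need $U$ in operator norm. This requires the vectors $a_j^s$ to accuracy close to $k^{-1/2}$. The columns of $U$ are orthonormal only to accuracy $\eta$, so we first pass to a higher tensor power.

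### 4.1 The subspace of hidden neurons

For $\Lambda=\Lambda_0,\Lambda_1,\Lambda_2$, flatten $\hat{\mathcal T}_{2r}$ into a matrix whose rows are indexed by the groups in $\Lambda$. By (4), its Frobenius distance from

$$U_\Lambda\,\mathrm{diag}(\kappa_{2r}(q_j))\,U_{[2r]\setminus\Lambda}^{\mathsf T}$$

is some $\Delta\lesssim\sqrt{N/k}$. By (A2) and Lemma 3(b), the displayed matrix has $N$ singular values bounded away from zero.

Let $\hat\Pi_\Lambda$ project onto the top $N$ left singular vectors of the flattening. By the optimality of this projection, $1-\hat\Pi_\Lambda$ maps the displayed matrix to one of Frobenius norm at most $2\Delta$. The two projectors have equal rank, so

$$\|\hat\Pi_\Lambda-\Pi_\Lambda\|_F^2=2\|(1-\hat\Pi_\Lambda)\Pi_\Lambda\|_F^2\lesssim N/k.\tag{7}$$

The idea of raising the order of a tensor by intersecting subspaces comes from [9, 13]. Our errors are small only in Frobenius norm, so we compute the intersection by a semidefinite program.

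For a symmetric matrix $X$ on the first $r+2$ groups, let $X_m$ be its partial trace over the groups outside $\Lambda_m$. We solve, to within an additive error of one,

$$\text{minimize }\sum_m\mathrm{Tr}\,X_m(1-\hat\Pi_{\Lambda_m})\quad\text{subject to}\quad0\le X\le1,\quad\mathrm{Tr}X=N,\quad X_m\le2.$$

A multiple of the identity is feasible with an inverse-polynomial margin, so this takes polynomial time.

By Lemma 3(a,b), $\Pi_{[r+2]}\le(1+o(1))U_{[r+2]}U_{[r+2]}^{\mathsf T}$, and the partial traces of the right side are at most $(1+o(1))\Pi_{\Lambda_m}$. Hence $\Pi_{[r+2]}$ is feasible, and by (7) its value is $\lesssim N/k$. For the computed $X$, the constraint $X_m\le2$ gives

$$\mathrm{Tr}\,X_m(1-\Pi_{\Lambda_m})\le2\,\mathrm{Tr}\,X_m(1-\hat\Pi_{\Lambda_m})+4\|\hat\Pi_{\Lambda_m}-\Pi_{\Lambda_m}\|_F^2\lesssim N/k.$$

The other two constraints and Lemma 3(c) now give

$$\|X-\Pi_{[r+2]}\|_F^2\le2\,\mathrm{Tr}\,X(1-\Pi_{[r+2]})\lesssim N/k.$$

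Let $e_j$ be the orthonormal columns of $U_{[r+1]}(U_{[r+1]}^{\mathsf T}U_{[r+1]})^{-1/2}$. By Lemma 3(b), $\max_j|e_j-a_j^{[r+1]}|\lesssim k^{-1/2}$. Also, $\Pi_{[r+2]}-U_{[r+2]}U_{[r+2]}^{\mathsf T}$ has rank at most $N$ and norm $\lesssim k^{-1/2}$. Therefore

$$\Big\|X-\sum_je_je_j^{\mathsf T}\otimes a_j^{r+2}(a_j^{r+2})^{\mathsf T}\Big\|_F\lesssim\sqrt{N/k}.\tag{8}$$

### 4.2 Individual hidden neurons

We separate the $e_j$ by a sequence of two-outcome filters. The construction is modeled on repeated non-demolition measurements in quantum mechanics [18].

Choose at random $\ell=\lceil C\log N\rceil$ disjoint pairs $(i_m,i_m')$ in group $r+2$. Let $\hat Z_m$ be the symmetric part of the $(i_m,i_m')$ block of $\sigma_J^2k_0X$. Averaging (8) over the pairs gives

$$\sum_m\|\hat Z_m-Z_m\|_F\lesssim\sqrt{N/k},\qquad Z_m=\sum_jz_{mj}e_je_j^{\mathsf T},\quad z_{mj}=J_{i_mj}J_{i_m'j}.$$

The $z_{mj}$ are independent and identically distributed, and they take both signs. Fix $\vartheta>0$ such that $P(z_{mj}>\vartheta)>0$ and their distribution function is differentiable at $\vartheta$. Put

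$$\omega=\eta^{1/(4r)},\qquad\delta=\omega^{-2}k^{-1/2}.$$

Both are $O(N^{-c})$. Let $f_0$ and $f_1$ be the cosine and sine of the function that equals $0$ below $\vartheta-\omega$, equals $\pi/2$ above $\vartheta+\omega$, and is linear in between. For each of the polynomially many words $\beta\in\{0,1\}^\ell$, compute

$$\hat Q_\beta=f_{\beta_\ell}(\hat Z_\ell)\cdots f_{\beta_1}(\hat Z_1).$$

Define $Q_\beta$ in the same way from the $Z_m$.

For symmetric matrices, $\|f(Z)-f(Z')\|_F\le\mathrm{Lip}(f)\|Z-Z'\|_F$. Since $f_0^2+f_1^2=1$, the map $Q\mapsto(f_0(Z)Q,f_1(Z)Q)$ preserves the Frobenius norm, as does its right-handed version. Replacing one factor at a time therefore gives

$$\sum_\beta\|\hat Q_\beta-Q_\beta\|_F^2\lesssim\omega^{-2}N/k.$$

Call $\beta$ *accurate* if $\|\hat Q_\beta-Q_\beta\|_F\le\delta$. The number of inaccurate words is $\lesssim\omega^2N$.

For $\beta\ne0$ we have $Q_\beta=\sum_jc_j(\beta)e_je_j^{\mathsf T}$, where $c_j(\beta)=\prod_mf_{\beta_m}(z_{mj})$ and $\sum_\beta c_j(\beta)^2=1$. If the constant in $\ell$ is large, then with high probability every ordered pair $j\ne l$ has an $m$ with $z_{mj}>\vartheta+\omega$ and $z_{ml}<\vartheta-\omega$. In that case $c_j(0)=0$ for all $j$, and each word has at most one $j$ with $c_j(\beta)\neq0$.

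Call $j$ *clean* if none of its $z_{mj}$ lies within $\omega$ of $\vartheta$. All but $\lesssim\omega N$ neurons are clean. A clean neuron has a word with $Q_\beta=e_je_j^{\mathsf T}$.

We keep the nonzero words with $\|\hat Q_\beta\|_F>3/4$. An accurate word that is kept has $c_j(\beta)^2>1/2$ for some $j$, and each $j$ accounts for at most one such word. The list thus contains an accurate word for all but $\lesssim\omega N$ clean neurons, together with $\lesssim\omega N$ other words. Truncate or pad it to length $N$. Call a clean neuron *good* if its word is accurate and remains on the list, and label that entry by the neuron.

For good $j$, the top left singular vector of $\hat Q_\beta$ is within $C\delta$ of $\pm a_j^{[r+1]}$. Flatten it with group $s$ against the rest, and take the top left singular vector again. This gives unit vectors $\hat a_j^s$ within $C\delta$ of $\pm a_j^s$, for $s\le r$.

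Let $\hat U$ have the columns $\bigotimes_{s\le r}\hat a_j^s$ for good $j$. By Schur's product theorem, a matrix with columns $b_j\otimes b_j'$ has norm at most $\max_j|b_j|$ times the norm of the matrix with columns $b_j'$. Expand each column of $\hat U$ in the errors of its factors and apply Lemma 3(a). For suitable signs $\epsilon_j$, we obtain

$$\big\|\hat U-(\epsilon_ja_j^{[r]})_{j\text{ good}}\big\|\lesssim\sum_{m=1}^r\delta^m\sqrt{N/k^{r-m}}\le r\omega^{-2r}\eta=r\eta^{1/2}.\tag{9}$$

### 4.3 Rates and lagged covariances

By (5), (9) and Lemma 3(b), the vector $\hat U^{\mathsf T}\hat{\mathcal T}_r$ is at squared distance $\lesssim\eta N$ from $(\epsilon_j\kappa_r(q_j))_{j\text{ good}}$. By (A2), $\kappa_r$ has constant sign and nonvanishing derivative on $\mathcal Q$.

For each entry of the list, we contract $\hat{\mathcal T}_r$ with its vectors, and reverse $\hat a_j^1$ if the result has the wrong sign. We then choose $\hat q_j\in\mathcal Q$ so that $\kappa_r(\hat q_j)$ is closest to the corrected value. The number of good neurons left with an incorrect sign is $\lesssim\eta N$, and we no longer count these as good. Moreover,

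$$N^{-1}\sum_j(\hat q_j-q_j)^2\lesssim\omega.\tag{10}$$

Define $\hat v_j$ and $\hat g_j$ from $\hat q_j$.

We now use the last quarter of the recording. Let $\hat K_{jl}$ be $\gamma^{-2r}$ times the empirical cumulant of the statistics $\langle\hat a_j^s,y(t+2)\rangle$ and $\langle\hat a_l^s,y(t+1)\rangle$, $s\le r$. By Lemma 5, the expected squared sampling error, summed over all $j,l$, is at most

$$CN^2\gamma^{-4r}/T\le CT_*/T.$$

On good neurons, the matrix being estimated is $\hat U^{\mathsf T}\mathcal K\hat U$. By (6), (9) and $\|K\|_F\le C$, its Frobenius distance from the corresponding block of $K$ is $\lesssim\eta^{1/2}$.

Let $M=V^{-1/2}G\Sigma V^{-1/2}$. Define $\hat M_{jl}$ by clipping

$$\frac{\hat K_{jl}}{\kappa_r'(\hat q_j)\kappa_r'(\hat q_l)\sqrt{\hat v_j\hat v_l}}$$

to an interval $[-C/N,C/N]$ that contains the entries of $M$. Set the rows and columns of recorded neurons to zero. Neurons that are recorded or not good contribute $\lesssim\omega+k/N$ to the squared error. Together with (10), this gives

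$$\mathbb E\|\hat M-M\|_F^2\le C(T_*/T+N^{-c}).\tag{11}$$

The exceptional events are absorbed in $N^{-c}$ because $\hat M$ is clipped.

### 4.4 Synaptic weights and slope factor

The lagged covariance mixes direct synapses with common input. To separate them, put $\Omega=V^{-1/2}\Sigma V^{-1/2}$. Then $1\le\Omega\le C$, and $\Sigma=V+G\Sigma G^{\mathsf T}$ gives

$$\Omega=1+M\Omega^{-1}M^{\mathsf T},\qquad G=V^{1/2}M\Omega^{-1}V^{-1/2}.\tag{12}$$

The first equation is of the type studied in [19]. We solve it by iterating $\Psi(Y)=1+\hat MY^{-1}\hat M^{\mathsf T}$ from $\Omega_0=1$.

For $Y,Y'\ge1$, let $\rho(Y,Y')$ be the least $\rho$ with $Y\le(1+\rho)Y'$ and $Y'\le(1+\rho)Y$. Since $\|\hat M\|\le C$, there is a constant $\chi<1$ with $\hat MY'^{-1}\hat M^{\mathsf T}\le\chi\Psi(Y')$. Hence

$$\Psi(Y)\le\Psi(Y')+\rho\,\hat MY'^{-1}\hat M^{\mathsf T}\le(1+\chi\rho)\Psi(Y'),$$

and the same holds with $Y$ and $Y'$ exchanged. The iterates are bounded, and $\|\Psi(\Omega)-\Omega\|\le C\|\hat M-M\|$. It follows that

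$$\rho(\Omega_{n+1},\Omega)\le\chi\,\rho(\Omega_n,\Omega)+C\|\hat M-M\|.$$

After $O(\log N)$ iterations we have a matrix $\hat\Omega$ with

$$\|\hat M\hat\Omega^{-1}-M\Omega^{-1}\|_F\le C\|\hat M-M\|_F+1/N.$$

Finally, let $\hat J_{jl}$ be $N\hat g_j^{-1}(\hat v_j/\hat v_l)^{1/2}(\hat M\hat\Omega^{-1})_{jl}$, clipped to $[-L,L]$. Since the true weights are bounded, (10)–(12) give

$$\mathbb E\,\mathcal E\le C(T_*/T+N^{-c}).$$

This proves the upper bound in (2). ∎

The same recording measures the distance to criticality. If $T/T_*\to\infty$, the matrix $(\hat g_j\hat J_{jl}/N)$, relabeled and padded with zeros, approaches $G$ in Frobenius norm. By (16) below, its spectral radius differs from $\lambda$ by $o(1)$ in probability.

## 5. The shortest recording time

We now prove the lower bound for any $0<\alpha<1$. Correlations of order below $2r$ can be measured long before time $T_*$, and they do depend on the hidden wiring. We will show that their measurable part is determined by a summary of only $o(N^2)$ bits. The use of such a summary follows the covering method of [20].

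### 5.1 Reduction to independent samples

Let all $q_i$ equal $q$. Divide the hidden neurons into two sets of nearly equal size, the sources and the targets. The matrix $H$ of weights from sources to targets has independent uniform entries $\pm\varepsilon$, independent of $A$, where

$$\varepsilon^2=c_1\min\{1,T_*/T\}\ge c_1/N$$

and $c_1$ is a small constant. All other weights onto hidden neurons vanish, so $\lambda=0$.

Split the columns of $A$ into a source part $A_1$ and a target part $A_2$, and let $\mathsf A=\mathrm{diag}(A_1,A_2)$. Put

$$\theta(t)=\frac{\sqrt2}N\,\mathsf A\begin{pmatrix}x_{\rm source}(t)-q\\x_{\rm target}(t+1)-q\end{pmatrix}\in\mathbb R^{2k}.$$

Write the noise of the recorded neurons as $(\xi'+\xi'')/\sqrt2$, with $\xi'$ and $\xi''$ independent standard Gaussian vectors. Given $(A,H)$, the vectors

$$Y(t)=\theta(t)+(\xi'(t),\xi''(t+1))$$

are independent with a common density $f_H$. By (1), the recording is a function of $Y(0),\dots,Y(T-1)$, of $A$, and of initial variables independent of these and of $H$. We may therefore give the observer $A$ and the $Y(t)$.

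### 5.2 Dependence of the cumulants on the wiring

Fix a large integer $D$, and let $d\le D$. We expand $\kappa(\theta_{a_1},\dots,\theta_{a_d})$ using the two cumulant identities recalled in Appendix B.

First condition on the sources. Each conditional cumulant of target coordinates is a sum over one target $j$, with a factor $\kappa_m(p_j)$. Taylor expand this factor in $u_j$, which is a linear form in the sources. Then apply the product formula. The sources are independent, so each cumulant of linear forms is a sum over one source.

Up to an error smaller than any prescribed power of $N$, the result is a finite linear combination, with constant coefficients, of the quantities

$$\mathrm{val}_\Gamma(\mathbf a)=N^{-d-e}\sum_{\mathbf j}\ \prod_{s=1}^d\mathsf A_{a_s,j_{v(s)}}\prod_{(v,v')\text{ an edge}}H_{j_vj_{v'}}.$$

Here $\Gamma$ is a connected bipartite multigraph with $n$ vertices and $e\ge n-1$ edges. Each slot $s\in[d]$ is attached to a vertex $v(s)$. Each label $j_v$ runs freely over the sources or the targets, according to the side of $v$. Graphs with $e=0$ do not involve $H$, so suppose $e\ge1$.

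Fix the pattern of equalities among the $a_s$, and let $d'$ be the number of distinct values. Let $b$ be the number of vertices that carry a slot whose index occurs only once. When $\mathrm{val}_\Gamma^2$ is averaged over $A$, two labelings contribute only if they agree at these $b$ vertices. Summing over all $\mathbf a$ with the given pattern,

$$\mathbb E\sum_{\mathbf a}\mathrm{val}_\Gamma(\mathbf a)^2\le C\varepsilon^2k^{d'}N^{-2d-b+2(n-e)}.\tag{13}$$

The right side is $O(\varepsilon^2(k/N^2)^{2r})$ in each of the following cases:

- $d\ge2r+1$, since then either $d'<d$ or $b\ge1$;
- $d=2r$ and $b\ge2$;
- $d=2r-1$, $b\ge2$ and $\Gamma$ is not a tree.

Every remaining term belongs to one of three classes, and is determined by $A$ and a small array.

1. If $d'\le2r-2$, the term has only $O(k^{2r-2})$ entries.
2. If $d'\ge2r-1$, $d\le2r$ and $b\le1$, then at most one index is repeated and all other slots are attached to one vertex. Summing over the labels of the other vertices leaves an array indexed by the label of this vertex and by the repeated index, if there is one. It has $O(Nk)$ entries.
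3. If $d=d'=2r-1$ and $\Gamma$ is a tree, then some vertex splits $\Gamma$ into branches that each carry at most half the slots, hence at most $r-1$. Given the label of this vertex, the sum factors over the branches. Each branch is an array with $O(Nk^{r-1})$ entries.

All these entries are polynomially bounded in $N$. Round them to a sufficiently small inverse power of $N$, and call the resulting list $\Xi=\Xi(A,H)$. Since $r\ge2$ and $k^{r-1}\le N^{1-c}$, its entropy is

$$O\big((k^{2r-2}+Nk^{r-1})\log N\big)=o(N^2).$$

Let $H'$ be a conditionally independent copy of $H$ given $(A,\Xi)$. In the difference between their cumulants, the terms with $e=0$ cancel and the three classes cancel up to rounding. The pair $(A,H')$ has the same law as $(A,H)$, so (13) applies to both. The cumulant tensors of $\theta$ therefore satisfy

$$\mathbb E\|\kappa^{(d)}(H)-\kappa^{(d)}(H')\|_F^2\le C\varepsilon^2(k/N^2)^{2r},\qquad d\le D.\tag{14}$$

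### 5.3 Information in the recording

Condition on the event $\|A\|\le C\sqrt N$, whose probability tends to one [21]. On this event $|\theta|\le C$.

We compare $f_H$ and $f_{H'}$ through their moments, as is usual for Gaussian mixtures [22]. Translate both by the mean of the location vector $\theta'$ of $f_{H'}$. Jensen's inequality then gives $f_{H'}\ge c\varphi$, where $\varphi$ is the standard Gaussian density. For independent $\theta$ and $\theta'$, we have $\int f_Hf_{H'}/\varphi=\mathbb Ee^{\langle\theta,\theta'\rangle}$. Expanding the exponential gives

$$\mathrm{KL}(f_H\|f_{H'})\le C\int\frac{(f_H-f_{H'})^2}{\varphi}=C\sum_{d\ge1}\frac{\|\mathbb E\theta^{\otimes d}-\mathbb E\theta'^{\otimes d}\|_F^2}{d!}.$$

Since $\mathbb E|\theta|^D=O((k/N)^{D/2})$, the terms with $d>D$ sum to $O((k/N)^D)$, which is negligible for large $D$. For $d\le D$, the moments are sums of tensor products of cumulants of bounded norm, so their differences are controlled by (14). The chain rule and the convexity of relative entropy now bound the mutual information:

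$$I\big(H;Y(0),\dots,Y(T-1)\mid A\big)\le o(N^2)+CT\varepsilon^2(k/N^2)^{2r}\le(Cc_1+o(1))N^2.\tag{15}$$

If $\mathcal E\le\varepsilon^2/40$, then after some relabeling $\hat J$ has the correct sign at all but $N^2/40$ entries of $H$. The matrix $H$ has at least $N^2/5$ entries. For a fixed $\hat J$, this event therefore has prior probability at most $N!\,e^{-cN^2}$. By Fano's inequality and (15), any estimator achieves it with probability at most $1/2$ when $c_1$ is small. Thus $\mathbb E\,\mathcal E\ge c\varepsilon^2$, which completes the proof of the theorem. ∎

In these networks the recorded neurons have no outgoing synapses, so deleting some of them only discards data. Applying the lower bound with arbitrarily small $\alpha$ gives the following consequence.

**Corollary.** *Assume (A1) and (A3), with all rates equal to a given $q\in(0,1)$. If $k=N^{o(1)}$ and $T$ is bounded by a polynomial in $N$, then the minimax risk stays bounded away from zero.*

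## 6. Discussion

Under (A1)–(A3), finite-size correlations among a vanishing fraction of the neurons determine the hidden wiring in mean square, although no synapse is observed at both ends. A power of $N$ recorded neurons is necessary for a polynomial recording time, and arbitrarily small powers are sufficient. Up to constants, unlimited computation does not shorten the recording.

The exponent is large. For $\alpha=0.3$ it equals $15.6$, and it grows like $4/\alpha$. For experiments, the theorem is therefore mainly a limit: a method that succeeds on shorter recordings of this kind must use prior knowledge of the wiring.

Several restrictions remain. We have not proved the matching upper bound for $\alpha\ge1/3$ or for integer $1/\alpha$. We do not treat the critical point $\lambda=1$, weights of order $N^{-1/2}$, or readout weights with nonzero mean. Soula and Chow also proposed using the local field potential, which our observer does not have. Measuring the collective mode directly might extend the reconstruction to the critical point.

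## Appendix A: Stability and relaxation

**Powers of $G$.** A matrix with $\|G\|_F\le C$ and spectral radius $\lambda$ satisfies

$$\lambda^n\le\|G^n\|\le C_\epsilon(\lambda+\epsilon)^n\tag{16}$$

for every $\epsilon>0$, uniformly in the dimension. We recall the argument of [23].

In a Schur basis, $G$ is dominated entrywise by $\lambda1+\mathcal N$, where $\mathcal N$ is nonnegative and strictly upper triangular, with $\|\mathcal N\|_F\le C$. By Cauchy–Schwarz, the squared norm of column $j$ of $\mathcal N^m$ is at most that of column $j$ of $\mathcal N$, times the sum of the squared norms of the earlier columns of $\mathcal N^{m-1}$. Induction gives $\|\mathcal N^m\|_F\le C^m/\sqrt{m!}\le C_\epsilon\epsilon^m$ for $m\ge1$. The binomial theorem then gives (16).

In particular, $\|G^n\|^{1/n}\to\lambda$ uniformly, so the spectral radius is uniformly continuous on such matrices.

Let $\tilde G_{ij}=J_{ij}g_j/N$. This matrix is conjugate to $G$ by a diagonal matrix that is bounded and has a bounded inverse. The rows and columns of $G$ have norm $O(N^{-1/2})$. Hence, for some fixed $\lambda_1<1$ and all $n\ge1$, the entries of $G^n$ and $\tilde G^n$ are $O(\lambda_1^n/N)$.

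**Proof of Lemma 1(a).** Set $p(-1)=q$ and $u(-1)=0$. Taylor's formula gives

$$u(t)=\sum_{s=0}^t\tilde G^{\,t-s}\frac JN\big(\zeta(s)+\varrho(s)\big),$$

where $\zeta(s)=x(s)-p(s-1)$ and $|\varrho_j(s)|\le Cu_j(s-1)^2$.

By Azuma's inequality, a coordinate of the $\zeta$ part exceeds $zN^{-1/2}$ in modulus with probability at most $2e^{-cz^2}$. Take $z=\log N$ and a union bound over the polynomially many neurons and times. Induction on $t$ then gives $|u_i(t)|\le2N^{-1/2}\log N$, with the $\varrho$ part of size $O(N^{-1}\log^2N)$.

The inputs are always bounded, so the moment estimates follow. Taking expectations in the displayed formula gives $\mathbb Eu_i=O(1/N)$, and hence $\mathbb Ex_i=q_i+O(1/N)$. ∎

**Proof of Lemma 1(b).** Conditional independence gives

$$\kappa\big(u_{i_1}(t+1),\dots,u_{i_m}(t+1)\mid\mathcal F_t\big)=N^{-m}\sum_jJ_{i_1j}\cdots J_{i_mj}\,\kappa_m(p_j(t)),\tag{17}$$

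with $p_j-q_j$ in place of $\kappa_1(p_j)$ when $m=1$.

Put $w=N^{1/4}u$ and Taylor expand (17) in $w(t)$. For $n\le D$ and $\|w(t)\|_\infty\le1$, we obtain

$$\mathbb E[w(t+1)^{\otimes n}\mid\mathcal F_t]=(\tilde Gw(t))^{\otimes n}+P_n(w(t))+O(\|w(t)\|_\infty^{D+1}).\tag{18}$$

Each entry of $P_n$ is a polynomial of degree at most $D$, independent of $t$, whose coefficients have absolute sum $O(N^{-1/4})$. Indeed, the nonlinear terms of the conditional mean carry a factor $N^{-1/4}$, and a conditional cumulant of order $m\ge2$ carries $N^{1-3m/4}$.

Let $\mathbf m_t$ collect the moments $\mathbb E[w(t)^{\otimes n}\mid\mathcal F_s]$ for $1\le n\le D$. By (18) and part (a),

$$\mathbf m_{t+1}=\mathcal L\mathbf m_t+\mathbf b+\mathbf e_t,\qquad\mathbb E\|\mathbf e_t\|_\infty=O(N^{-D/4}).$$

Here $\mathbf b$ and $\mathcal L$ are deterministic, and $\mathcal L$ differs from $\bigoplus_n\tilde G^{\otimes n}$ by $O(N^{-1/4})$ in the $\ell^\infty$ operator norm. A fixed power of $\mathcal L$ therefore has norm at most $1/2$. After $t_0$ steps, $\mathbf m_t$ is within $O(N^{-D/4})$ of $(1-\mathcal L)^{-1}\mathbf b$ in expected supremum norm, for every $s$.

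By (A3), the recorded spikes at time $t+1$ and the recorded inputs at time $t+1$ are independent given $\mathcal F_t$. Taylor's formula and (18) thus express $\mathbb E[F(t)\mid\mathcal F_t]$ as a polynomial in $w(t)$ of degree at most $D$, with bounded coefficient sum, plus an error of mean absolute size $O(N^{-D/4})$. Since $D$ is arbitrary, the claim follows. ∎

## Appendix B: Cumulant derivations

We use two classical identities. The first is the law of total cumulance [24],

$$\kappa(Z_1,\dots,Z_n)=\sum_\pi\kappa\big(\kappa(Z_s,s\in B\mid\mathcal F):B\in\pi\big),$$

where $\pi$ runs over the partitions of $[n]$.

The second is the product formula [25]. The joint cumulant of $d$ products equals the sum of $\prod_R\kappa(R)$ over those partitions of all their factors whose blocks $R$ connect the $d$ products. If $R$ meets $d_R$ of the products, connectivity implies

$$\sum_R(d_R-1)\ge d-1.\tag{19}$$

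By the *expansion* of a cumulant of order at least two, we mean the following procedure. Replace each smooth function of an input by a Taylor polynomial about the mean of that input, and apply the product formula. By Lemma 1(a), the remainder can be made smaller than any prescribed power of $N$. Constant terms drop out, and only blocks with $|R|\ge2$ contribute.

**Proof of Lemma 2.** Put $\phi_m(n)=\min\{n-1,(n+m)/2\}$. We show by induction on $m$ that every equal-time cumulant of $n\ge2$ inputs is $O(N^{-\phi_m(n)})$. The case $m=0$ follows from Lemma 1(a).

Assume the claim for $m$. For $b\ge2$ and functions $\psi_a$ with bounded derivatives, the expansion gives

$$\kappa\big(\psi_1(u_{j_1}),\dots,\psi_b(u_{j_b})\big)=\prod_a\psi_a'(0)\,\kappa(u_{j_1},\dots,u_{j_b})+O(N^{-\phi_{m+1}(b)}).\tag{20}$$

To see this, consider a nonlinear term. If all its blocks have $\phi_m(|R|)=|R|-1$, their exponents sum to at least $b-1$ by (19). Otherwise one block has exponent $(|R|+m)/2$ and the others have at least $|R|/2$. There are at least $b+1$ factors, so the sum is at least $(b+1+m)/2$. In the linear term, replacing $\psi_a'(\mathbb Eu_{j_a})$ by $\psi_a'(0)$ costs $O(N^{-1-\phi_m(b)})$.

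We now use a second induction, on $n$. Let $\mathbf c_t$ be the array of cumulants of $n$ inputs at time $t$. Apply total cumulance with (17). The one-block partition contributes $O(N^{1-n})$. By (20) and the induction on $n$, a partition with $2\le b<n$ blocks contributes

$$O(N^{b-n-\phi_{m+1}(b)})=O(N^{-\phi_{m+1}(n)}).$$

Applying (20) to the partition into singletons then yields

$$\mathbf c_{t+1}=\tilde G^{\otimes n}\mathbf c_t+O(N^{-\phi_{m+1}(n)}).$$

We have $\mathbf c_0=O(N^{1-n})$, and the powers of $\tilde G^{\otimes n}$ are summable in the $\ell^\infty$ operator norm. This proves the claim for $m+1$. For large $m$ it gives $O(N^{1-n})$, both for $n$ inputs and, by (20), for $n$ smooth functions of inputs.

Next consider spikes at one time, and condition on the preceding step. A conditional cumulant vanishes unless all its arguments belong to one neuron. Every contributing partition thus has at least $b$ blocks, which gives $O(N^{1-b})$.

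To include $n$ inputs, write each as a sum of spikes. Of the resulting terms, $O(N^a)$ introduce $a$ new spike variables, and each of these is $O(N^{-n}N^{1-b-a})$. The total is $O(N^{1-b-n})$.

Finally, take $b_1$ distinct spikes at time $t+1$ and $b_0$ at time $t$. Conditioning on $\mathcal F_t$ replaces the former by at least $b_1$ smooth functions of inputs at time $t$. Expand, and apply the equal-time bound to each block. Inequality (19), with equal spike variables identified, gives $O(N^{1-b_1-b_0})$. Inputs are included as before. ∎

**Covariances.** Let $C(t)$ be the covariance matrix of $x(t)$. In the expansion of a covariance, every nonlinear term has $\sum_R(|R|-1)\ge2$. Hence

$$\mathrm{Cov}(x_j(t+1),x_l(t))=(GC(t))_{jl}+O(N^{-2}).$$

Likewise, $C(t+1)-V-GC(t)G^{\mathsf T}$ has entries $O(N^{-2})$ off the diagonal and $O(1/N)$ on it. By (16), $\|C(t_0)-\Sigma\|=O(1/N)$. The lag-one covariance at $t_0$ is therefore within $O(1/N)$ of $G\Sigma$ in Frobenius norm.

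Two binary variables with means $m,m'$ and covariance $c$ have the moment generating function

$$(1+m(e^z-1))(1+m'(e^{z'}-1))+c(e^z-1)(e^{z'}-1).$$

Expanding its logarithm in $c$ shows that their cumulant of order $(r,r)$ is $c\,\kappa_r'(m)\kappa_r'(m')+O(c^2)$. The matrix of these cumulants for $x_j(t_0+1)$ and $x_l(t_0)$ is thus within $O(1/N)$ of $K$ in Frobenius norm.

**Proof of Proposition 4.** Call the $d$ arguments of the cumulant its *slots*. By conditional independence and (A3), each $y_i(t+1)$ may be replaced by $(p_i(t)-q_i)/g_i$ in every moment that enters the cumulant. We then expand.

Let each slot index be uniform on its group, independently of the others, and write $\|\cdot\|_2$ for the resulting root mean square. Then

$$\|\gamma^{-d}\kappa\|_F\asymp N\,\|N^{d-1}\kappa\|_2.\tag{21}$$

We first estimate a single cumulant of $n$ inputs. Let $F$ be a set of slots that each occur exactly once in it, and fix all other indices. We claim that, uniformly in the fixed indices,

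$$\|N^{n-1}\kappa\|_2\lesssim\max_\pi\mathrm{wt}(\pi),\qquad\mathrm{wt}(\pi)=\prod_{B\in\pi}\big(k^{-|B|}+N^{-1}\big)^{1/2},\tag{22}$$

where $\pi$ runs over the partitions of $F$ into blocks of equal time.

Write the inputs in $F$ as sums of hidden spike variables, and group the terms by the pattern $\pi$ of coincidences among these variables. If $\pi$ has $b$ blocks, its contribution is a constant multiple of $k_0^{|F|/2}\bigotimes_BU_B$ applied to an array with $N^b$ entries. By Lemma 2 these entries are $O(N^{-b})$, so the array has Euclidean norm $O(N^{-b/2})$. Lemma 3(a) bounds the root mean square of the contribution by $\mathrm{wt}(\pi)$, in the sense of $\lesssim$. This proves (22).

A block of size below $r$ has weight $O(k^{-|B|/2})$, and any other block has weight $O(N^{-1/2})$. Call a partition of all the slots *split* if it divides the slots of some time into two or more blocks. A split partition has weight

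$$O((Nk)^{-1/2})\ \text{ for }\mathcal T_{2r},\qquad O(k^{-r/2})\ \text{ for }\mathcal T_r,\qquad O(k^{-r/2}N^{-1/2})\ \text{ for }\mathcal K.$$

By (21), these are the errors allowed in (4), (5) and (6).

Now consider a term of the expansion, and define its excess by $\mathrm{ex}=\sum_R(|R|-1)-(d-1)$. After multiplication by $N^{d-1}$, the term is a bounded coefficient times

$$N^{-\mathrm{ex}}\prod_RN^{|R|-1}\kappa(R).$$

Each factor of the product is bounded by Lemma 2. By (19), $\sum_R(|R|-d_R)\le\mathrm{ex}$. There are four cases.

*Excess at least two.* The term contributes $O(1/N)$ to the Frobenius norm.

*Excess one.* Some block meets at least two slots, and at least one of these occurs in it exactly once. Apply (22) with $F$ equal to that slot. The contribution is $\lesssim k^{-1/2}\le\eta$.

*Excess zero, with several blocks.* No block repeats a slot, and no block contains all the slots. Order the blocks. For $\mathcal K$, begin with a block that meets both times, which exists by connectivity. Assign each slot to the first block that contains it. Now average over the indices in the reverse order of the blocks, applying (22) to each block and its assigned slots. The bound is a maximum of $\mathrm{wt}(\pi)$ over partitions that separate the slots of the first block from the rest. All of these partitions are split.

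*The linear term.* Up to an entrywise factor $1+O(1/N)$, this is the cumulant of the $d$ inputs. Its split coincidence patterns are bounded as above. The one remaining pattern gives $\sum_j\kappa_d(\mathbb Ex_j(t_0))a_j^{[d]}$ for $\mathcal T_d$. For $\mathcal K$ it gives $UK'U^{\mathsf T}$, where $K'$ is the matrix of cumulants of order $(r,r)$. Lemma 1(a) and the covariance calculation replace these by the main terms of (4)–(6), within the stated errors. ∎

## Appendix C: Random matrix derivations

**Proof of Lemma 3.** For independent positive semidefinite $n\times n$ random matrices, the matrix Rosenthal inequality [26] states that

$$\mathbb E\Big\|\sum_lZ_l\Big\|\le C\Big(\Big\|\sum_l\mathbb EZ_l\Big\|+\log(2n)\,\mathbb E\max_l\|Z_l\|\Big).\tag{23}$$

Hoeffding's inequality gives

$$|\langle a_j^s,a_l^s\rangle-\delta_{jl}|\le k^{-1/2}\log N\tag{24}$$

for all $j,l,s$, outside an event of probability $e^{-c\log^2N}$. The columns $a_j^\Lambda$ are independent and bounded, with $\mathbb Ea_j^\Lambda(a_j^\Lambda)^{\mathsf T}=k_0^{-|\Lambda|}1$. Part (a) follows from (23) and (24).

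For (b) and (c) we use the standard decoupling argument [21]. Let $(X_j,Y_j)$ be independent and identically distributed pairs of matrices. Write $\mathbf X=(X_1,\dots,X_N)$ and $\mathbf Y=(Y_1,\dots,Y_N)$. Let $W$ be $\mathbf X^{\mathsf T}\mathbf Y$ with its diagonal blocks removed.

Then $W$ is four times the average, over all subsets $R\subset[N]$, of its part with $j\in R$ and $l\notin R$. For fixed $R$, condition on the $X_j$ with $j\in R$, and apply (23) to the matrices $\mathbf X_R^{\mathsf T}Y_lY_l^{\mathsf T}\mathbf X_R$ with $l\notin R$. This yields

$$\mathbb E\|W\|^2\le CN\|\mathbb EY_1Y_1^{\mathsf T}\|\,\mathbb E\|\mathbf X\|^2+C\log N\ \mathbb E\max_l\Big\|\sum_{j\ne l}Y_l^{\mathsf T}X_jX_j^{\mathsf T}Y_l\Big\|.\tag{25}$$

For (b), take $X_j=Y_j=a_j^\Lambda$ with $|\Lambda|=m\ge r$. By (23) and (24), both terms in (25) are at most $Nk^{-m}$ times a power of $\log N$. The diagonal is controlled by (24).

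For (c), let $\Lambda=\Theta\cup\{s\}$ and $\Lambda'=\Theta\cup\{s'\}$ be distinct sets of size $m\ge r$. Take

$$X_j=a_j^\Theta\otimes a_j^s\otimes1,\qquad Y_j=a_j^\Theta\otimes1\otimes a_j^{s'}.$$

Then $\mathbb EY_jY_j^{\mathsf T}=k_0^{-m}1$, $\|\mathbf X\|=\|U_\Lambda\|$, and

$$Y_l^{\mathsf T}X_j=\langle a_l^\Theta,a_j^\Theta\rangle\,a_j^s(a_l^{s'})^{\mathsf T}.$$

On the event (24), the last sum in (25) is at most $C(k^{-1}\log^2N)^{m-1}U_{\{s\}}U_{\{s\}}^{\mathsf T}$. Hence $\|W\|^2\lesssim Nk^{-m}$ in this case too.

The diagonal blocks of $\mathbf X^{\mathsf T}\mathbf Y$ have rank at most one. By (b), $\mathbf X$ and $\mathbf Y$ are within $o(1)$ of isometries. Their ranges have the projectors $P=\Pi_\Lambda\otimes1$ and $P'=\Pi_{\Lambda'}\otimes1$. It follows that all but $N$ singular values of $PP'$ are $o(1)$.

Both ranges contain the range of $\Pi=\Pi_{\Lambda\cup\Lambda'}$, which has dimension $N$. Therefore $\|(P-\Pi)(P'-\Pi)\|=o(1)$, and so $(P-\Pi)+(P'-\Pi)\le\frac32(1-\Pi)$. Equivalently,

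$$1-\Pi\le2\big[(1-P)+(1-P')\big].$$

Apply this to the pairs $(\Lambda_0,\Lambda_1)$ and $(\Lambda_0,\Lambda_2)$, and then to the pair formed by their unions. This proves (c). ∎
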